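\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Memory Thresholds for Online Causal Inference with Biased Batches:
Stratified Analyses of Time-Varying Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online causal inference replaces past records by a summary, and aims to
recover the pooled analysis even when individual batches are not
representative. We determine, up to logarithmic factors, how large the summary
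must be for the inverse probability weighted mean under a fixed number of
binary treatments, each stratified on its own set of discrete confounders. We
assume positivity and that every stratum has probability at least $1/k$, where
$k\le N/\log^3N$ and $N$ is the pooled sample size. Under arbitrary arrival
order, and without assuming that the propensity models are correct, consistent
estimation takes $k^{1-1/\nu}$ bits. Here $\nu$ is the size of the largest
group of treatments in which each has a confounder that the others lack. One
sampling rule attains this bound for all bounded Lipschitz stratified
estimators. Root-$N$ estimation takes $\min(N,k^\rho)$ bits, where $\rho$ is
the fractional cover number of the adjustment sets. This second threshold is
unchanged if the models are correct and the batch bias is any fixed positive
amount. With representative batches, polylogarithmic memory and $O(k\log N)$
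bits, respectively, suffice. Under correct models we also obtain the minimax
risk as a function of memory for a class of designs that includes point
exposure, full-history adjustment and Markov treatment assignment.
\end{abstract}

\section{Introduction}
Health databases grow by frequent small deliveries of records. Online methods
analyze them by updating a summary and then discarding each delivery
\citep{Schifano,LuoSong}. \citet{ShiLuo} brought this approach to causal
inference. They asked which summaries should be kept, and whether the
properties of offline estimators can be preserved. Their proposal stores an
estimate and two $p\times p$ matrices for a model with a fixed number $p$ of
parameters. They argue that it tolerates biased batches, provided the pooled
data form a random sample, and they leave time-varying effects for later work.

In this paper we ask what tolerance of biased batches must cost, for any online
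method, when there are several treatments and the number of nuisance parameters
is large. For stratified analyses the answer depends on how the adjustment sets
of the treatments overlap.

\subsection{Safety monitoring of multi-dose regimens}
Consider a vaccine given in $r$ doses. Receipt of each dose depends on discrete
variables with many levels, such as site, age and recent diagnosis codes, and
the analyst adjusts for them by stratification. Completed records arrive in an
order that reflects the rollout and the delays in reporting. The weight of a
record is a product of $r$ inverse propensities, each estimated from a
different stratum. A record that arrives late is therefore useful only if the
summary already holds information on all $r$ of its strata.

The offline theory for one treatment with many strata was developed by
\citet{Zeng}. \citet{QuanLin} proved memory lower bounds for one-pass
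nonparametric regression, and \citet{Berg} survey inference with limited
memory. The work closest to ours in technique concerns graph streams.
\citet{Saxena} estimate a smoothed joint distribution of the biases at the two
ends of a random edge, in a directed graph on $n$ vertices, with about
$\sqrt n$ bits. This is analogous to two treatments with disjoint adjustment
sets. \citet{Singer} obtains space about $n^{1-1/r}$ for constraints on $r$
variables under a degree bound, and asks whether that bound can be dropped.
\citet{KKP} relate the cost of sketching subgraph counts in bounded-degree
graphs to a fractional vertex cover. We allow overlapping adjustment sets, no
upper bound on stratum sizes, and arbitrary dependence between covariates.

\subsection{Statistical contributions}
Suppose that positivity holds, that each stratum has probability at least
$1/k$, and that $k\le N/\log^3N$. Section~\ref{ss:offline} attaches three
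numbers $\rho\le\nu\le w$ to the adjustment sets. Ignoring logarithmic factors,
we prove the following.
(i) Every bounded Lipschitz stratified estimator can be reproduced to fixed
accuracy from $k^{1-1/\nu}$ bits, in any arrival order.
(ii) This size is necessary for consistent estimation of the inverse
probability weighted mean, for every design, if the propensity models may be
misspecified.
(iii) For every design, root-$N$ accuracy takes $\min(N,k^\rho)$ bits, whether
the models are correct or not, and whether the batch bias is mild or arbitrary.
(iv) If the models are correct and $\rho=w$, the minimax mean squared error with
$m\ll k^\rho$ bits and biased batches is
$\min\{1,\,N^{-1}+m^{-1}+N^{-1}(k/m)^\rho\}$.

Several ingredients are borrowed. Subsampling by hashing until an item becomes
heavy goes back to \citet{IndykWoodruff}, and hashing each variable separately
is the vertex sampling used by \citet{KKP}. The new step in (i) is to let each
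record choose its own sampling rates along minimal hitting sets of the design.
The instance in (ii) is a form of hidden hypermatching
\citep{Gavinsky,VerbinYu}, analyzed step by step in the spirit of \citet{KKS}.
The exponent $\rho$ enters through the cover inequality of \citet{FriedgutKahn}
and \citet{AGM}, and through a moment bound of the type studied by
\citet{BleiJanson}.

Section~\ref{s:methods} gives the setting, the summary and the theorems.
Section~\ref{s:discussion} discusses their limits. All proofs are in the
Appendix.

\section{Methods}\label{s:methods}
\subsection{Review of offline stratified estimators}\label{ss:offline}
A record $O$ consists of covariates $X_1,\dots,X_d$, binary treatments
$A_1,\dots,A_r$ and a binary outcome $Y$. Covariates are labels in
$\{0,\dots,N\}$. The treatments occur in index order, interleaved with the
covariates in a fixed way, and $Y$ comes last. Let $H_j$ denote all variables
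that precede $A_j$, and write $[d]=\{1,\dots,d\}$.

The \emph{design} is a list of nonempty sets $S_1,\dots,S_r$ with union $[d]$,
such that $X_{S_j}=(X_l)_{l\in S_j}$ is part of $H_j$. Put $K_1=1$ and
$K_j=A_1\cdots A_{j-1}$. The \emph{strata} of treatment $j$ are the events
$\{K_j=1,X_{S_j}=s\}$, and its propensity score is
\[
e_j(s)=\PP(A_j=1\mid K_j=1,X_{S_j}=s).
\]

\begin{assumption}[Pooled data]\label{a:iid}
The records $O_1,\dots,O_N$ are i.i.d.\ with law $P$.
\end{assumption}
\begin{assumption}[Positivity and stratum size]\label{a:pos}
Every stratum of positive probability has probability at least $1/k$ and
satisfies $e_j(s)\ge\eta$, where $\eta\in(0,1/4]$ is fixed.
\end{assumption}
\begin{assumption}[Propensity score models]\label{a:ps}
$\PP(A_j=1\mid H_j)=e_j(X_{S_j})$ on $\{K_j=1\}$, for every $j$.
\end{assumption}

Assumption~\ref{a:iid} applies except in Theorem~\ref{t:universal}. Let $\cP$
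be the set of laws satisfying Assumption~\ref{a:pos}, and let
$\cP^{\rm c}\subseteq\cP$ be those that also satisfy Assumption~\ref{a:ps}.
The target is
\[
\psi=\E\Big[Y\prod_{j=1}^r\frac{A_j}{e_j(X_{S_j})}\Big].
\]
On $\cP$, this is the quantity that the pooled weighted analysis estimates. On
$\cP^{\rm c}$, with consistency and no unmeasured confounding at each
treatment, it is the counterfactual mean $\E[Y(1,\dots,1)]$
\citep{Robins86,RHB}. Other static regimens are handled by relabeling, and an
average treatment effect is a difference of two such means.

A \emph{stratified estimator} is a statistic of the form
\begin{equation}\label{e:strat}
\widehat\theta=\frac1N\sum_{i=1}^N\Phi(O_i,\bar g_{i1},\dots,\bar g_{ir}).
\end{equation}
Here $\bar g_{ij}$ is the sample mean of $g_j(O)$ over the $j$th stratum of
record $i$, and is zero if $K_{ij}=0$. The known functions $g_j$ are bounded
and have fixed dimension. The known function $\Phi$ is bounded, and is
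Lipschitz in the means. In \eqref{e:strat} we allow $K_j$ to be any binary
function of the record.

\begin{example}[Inverse probability of treatment weighting]\label{ex:iptw}
The IPTW estimator with truncated weights has $g_j=A_j$ and
$\Phi=Y\prod_jA_j/\max(\eta/2,\bar g_j)$.
\end{example}
\begin{example}[Point exposure]
With $r=1$ and $g_1=(A,Y,AY)$, the form \eqref{e:strat} includes stratified
G-computation and augmented IPTW, once denominators are truncated away from
zero.
\end{example}

Three numbers describe a design.
\begin{itemize}
\item The \emph{breadth} $\nu$ is the largest size of a subfamily of
$S_1,\dots,S_r$ in which every set has a \emph{private} index, one that belongs
to no other set of the subfamily.
\item The \emph{fractional cover number} $\rho$ is the minimum of
$\sum_j\lambda_j$ over $\lambda\ge0$ such that
$\sum_{j:\,l\in S_j}\lambda_j\ge1$ for all $l$.
\item The \emph{width} $w$ is the least number of chains that partition $[r]$.
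A chain is a set of treatments in which $j<j'$ implies $S_j\subseteq S_{j'}$.
\end{itemize}
Every set in a minimal cover has a private index, and sets with private indices
lie in different chains. Hence $1\le\rho\le\nu\le w$. Table~\ref{tab} gives
examples.

\begin{table}[h]
\centering
\caption{Design parameters.}\label{tab}
\begin{tabular}{llccc}
\hline
Design & Adjustment sets & $\rho$ & $\nu$ & $w$\\
\hline
Point exposure & $S_1=[d]$ & 1 & 1 & 1\\
Full history & $S_j=[j]$ & 1 & 1 & 1\\
Markov assignment & $S_j=\{j\}$ & $r$ & $r$ & $r$\\
Last two visits & $S_j=\{j,j+1\}$ & $\lceil(r+1)/2\rceil$ &
 $\lceil2r/3\rceil$ & $r$\\
Three overlapping sets & $\{1,2\},\{2,3\},\{1,3\}$ & $3/2$ & 2 & 3\\
\hline
\end{tabular}
\end{table}

Throughout, the design is fixed, $N$ is large, and $L=\lceil\log^2N\rceil$.
Positive constants $c,C$ may change from line to line. They depend only on the
design, on $\eta$, on the bounds and dimensions in \eqref{e:strat}, and on the
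bias level $\delta$ defined below.

\subsection{A general strategy for online estimation}\label{ss:online}
An \emph{online estimator with $m\ge1$ bits} reads the records once, one at a
time, and carries only a state in $\{0,1\}^m$ between records. Its updates may
be randomized and may depend on $N$, $k$ and the position in the stream. Its
output is computed from the final state. There is no limit on computation. A
method that holds a batch while processing it is covered by counting that batch
in $m$.

\paragraph{The summary.}
Choose keys $T_1,\dots,T_q\subseteq[d]$, a depth $t$ and an integer $M$. Encode
the values of $X_{T_l}$ as binary strings, and let
\[
h_l(v)=\Gamma_lv+\xi_l\in\mathbb F_2^t,
\]
with independent uniform binary matrices $\Gamma_l$ and shifts $\xi_l$. The
output bits are independent hash functions, and each is pairwise independent
across values of $v$. For a \emph{level vector} $y\in\{0,\dots,t\}^q$, write
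$|y|=\sum_ly_l$ and $y(S)=\sum_{l\in S}y_l$, and define
\[
\Sigma_y=\{i:\text{ the first $y_l$ bits of $h_l(X_{i,T_l})$ are zero for all }l\}.
\]
Each arriving record receives independent priorities $U_i,U_i'$, uniform on
$[N]$. We retain the record and its priorities if
\begin{equation}\label{e:retain}
i\in\Sigma_y\quad\text{and}\quad\min(U_i,U_i')\le M2^{|y|}
\qquad\text{for some }y.
\end{equation}
For every data set, the expected number retained is at most $2M(t+1)^q$. The
law of the retained set does not depend on the arrival order.

\paragraph{The estimator.}
Take $T_l=\{l\}$ for $l\in[d]$, $t=\lceil\log_2N\rceil$ and $M\ge L$. Two
records \emph{agree at $y$} if, for every $l$, their values of $h_l$ have the
same first $y_l$ bits. Let $C_{il}(y)$ be the set of records that agree with
$i$ at $y$ and have the same value of $X_l$. Call $l$ \emph{heavy} for $i$ at
$y$ if
\begin{equation}\label{e:heavy}
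\#\{i'\in C_{il}(y):U_{i'}\le L2^{|y|}\}\ge\min(L,N2^{-|y|}).
\end{equation}
For each $F\subsetneq[d]$, fix an inclusion-minimal set
$T(F)\subseteq[d]\setminus F$ that meets every $S_j$ not contained in $F$.

Record $i$ is assigned a level vector as follows. Start from $y=0$ and
$F=\emptyset$, and repeat two steps.
\begin{enumerate}
\item Add to $F$ all indices that are heavy for $i$ at $y$. If $F=[d]$, stop
and put $y_i=y$.
\item Increase $y_l$ by one for every $l\in T(F)$.
\end{enumerate}
Every index is heavy once $2^{|y|}\ge N$, so the second step is taken at most
$t$ times.

Let $\widetilde g_{ij}$ be the mean of $g_j$ over those members of the $j$th
stratum of $i$ that have $U\le M2^{y_i(S_j)}$. It is zero if there are none or
if $K_{ij}=0$. Put
$\widetilde\Phi_i=\Phi(O_i,\widetilde g_{i1},\dots,\widetilde g_{ir})$ and
\begin{equation}\label{e:est}
\widetilde\theta=\sum_{i:\ i\in\Sigma_{y_i},\ U_i'\le2^{|y_i|}}
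\max\big(1,2^{|y_i|}/N\big)\,\widetilde\Phi_i .
\end{equation}
The final estimator averages independent copies of \eqref{e:est}.

Hashing only the variables that are not heavy keeps the variance small.
Minimality of $T(F)$ ensures that every unfinished adjustment set receives at
least a fraction $1/\nu$ of the hashing, so that its stratum is well sampled.

\subsection{Large sample properties of online estimators}
\begin{theorem}\label{t:universal}
Consider any $N$ records with at most $k$ nonempty strata for each $j$,
arriving in any order that does not depend on the estimator's randomness. For
every stratified estimator $\widehat\theta$ and every $\varepsilon\in[1/N,1]$,
there is an online estimator with
\[
k^{1-1/\nu}(\varepsilon^{-1}\log N)^C\ \text{ bits}
\]
whose expected absolute difference from $\widehat\theta$ is at most
$C\varepsilon$.
\end{theorem}
\begin{remark}
The design and the estimator affect the summary only through its size
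parameters. They can thus be chosen after the data have been discarded, provided
the summary is large enough and the choice does not depend on its randomness.
\end{remark}

From now on, $4^r\le k\le N/\log^3N$. We consider two kinds of arrival.
Under \emph{arbitrary order}, the permutation may depend on $P$ and on the whole
sample, but not on the estimator's randomness. Under \emph{bias
$\delta\in[0,1/2]$}, each record is independently declared early with
probability $\pi(O)\in[1/2-\delta,1/2+\delta]$. The early records arrive first,
and each of the two periods is in random order. The case $\delta=0$ is an
i.i.d.\ stream.

For a model $\mathcal Q$, let $R_*(m;\mathcal Q)$ and $R_\delta(m;\mathcal Q)$
be the corresponding minimax mean squared errors for $\psi$. The infimum is over
online estimators with $m$ bits. The supremum is over $P\in\mathcal Q$ and over
arrival mechanisms of the given kind. Clearly $R_0\le R_\delta\le R_*$, and
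each risk over $\cP^{\rm c}$ is at most the one over $\cP$.

\begin{theorem}[Consistency]\label{t:cons}
For every design,
\begin{align*}
R_*(m;\cP)&\le C/\log N&&\text{if }m\ge k^{1-1/\nu}\log^CN,\\
R_*(m;\cP)&\ge c&&\text{if }m\le ck^{1-1/\nu}.
\end{align*}
The lower bound holds even if records are sorted by a function of their
covariates alone.
\end{theorem}
\begin{remark}
Over $\cP$, polylogarithmic memory thus gives consistency for all admissible
$k$ exactly when $\nu=1$, that is, when the adjustment sets are nested.
\end{remark}

\begin{theorem}[Root-$N$ accuracy]\label{t:root}
For every design and every fixed $\delta>0$,
\begin{align*}
R_*(m;\cP)&\le C/N&&\text{if }m\ge C\min(N,k^\rho)\log N,\\
R_\delta(m;\cP^{\rm c})&\ge c/m&&\text{if }m\le ck^\rho.
\end{align*}
In particular, risk $O(1/N)$ requires $m$ to be at least of order
$\min(N,k^\rho)$.
\end{theorem}
\begin{remark}
The stacked IPTW equations have at most $p=rk+1$ parameters. Suppose that
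$\rho>2$ and $k^{\rho-2}/\log N\to\infty$. Then every method that stores
$O(p^2)$ numbers of $O(\log N)$ bits has worst-case risk at least
$c/(k^2\log N)$. If also $k^2\log N=o(N)$, no summary of the size of a
sensitivity matrix gives root-$N$ accuracy. Three doses with Markov assignment
are an example. This concerns growing $p$, which is outside the theory of
\citet{ShiLuo}.
\end{remark}

\begin{theorem}[Risk under correct models]\label{t:rate}
For every design, every fixed $\delta>0$ and $1\le m\le ck^\rho$,
\[
R_\delta(m;\cP^{\rm c})\ge
c\min\Big\{1,\ \frac1N+\frac1m+\frac1N\Big(\frac km\Big)^{\rho}\Big\}.
\]
For every $m\ge1$,
\[
R_*(m;\cP^{\rm c})\le
(\log N)^C\Big\{\frac1N+\frac1m+\frac1N\Big(\frac km\Big)^{w}\Big\}.
\]
\end{theorem}
\begin{remark}
The bounds match up to logarithmic factors when $\rho=w$, as in the first three
rows of Table~\ref{tab}. For these designs any fixed positive bias is as costly
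as arbitrary order. With Markov assignment and $k=N^{1-o(1)}$, consistency takes
$N^{1-1/r+o(1)}$ bits even when the models are correct.
\end{remark}

These costs are caused by the bias of the batches, as the last result shows.

\begin{proposition}[Representative batches]\label{p:iid}
For every design, $R_0(m;\cP)\le C(m^{-1}\log N+N^{-1})$. If
$m\ge Ck\log N$, then $R_0(m;\cP)\le C/N$.
\end{proposition}

\section{Discussion}\label{s:discussion}
With one treatment, or with nested adjustment sets, protection against biased
batches is inexpensive. For other designs, a representative pooled sample does
not by itself allow a small summary. The breadth fixes the memory needed to
recover the target of the pooled analysis consistently. The fractional cover
number fixes the memory needed for root-$N$ accuracy, and in the worst case
nothing much smaller than the joint contingency table will do.

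One gap remains. Under correct models with $\rho<w$, the root-$N$ threshold is
determined, but the bounds of Theorem~\ref{t:rate} need not match. The
results also concern a fixed number of treatments, discrete confounders and a
single analysis at a known $N$. The logarithmic factors have not been optimized,
and we report no numerical experiments. Sites that share hash functions can
merge their retained records by taking a union. Those records are
individual-level data, however, so the summary reduces storage without giving a
privacy guarantee.

\appendix
\section{Appendix}
\subsection{Preliminaries}\label{ss:prelim}
A probability is \emph{negligible} if it is $O(N^{-a})$ for every $a$. In the
upper bounds we take unions of polynomially many negligible events, and all
variables are bounded by a power of $N$. Such events contribute $O(1/N)$ to the
moments below, and we omit that contribution.

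By Chernoff's bounds, a binomial variable $Z$ with mean $\lambda$ satisfies
\begin{equation}\label{e:chernoff}
\lambda\le2\max(Z,L),\qquad Z<\max(2\lambda,L),
\end{equation}
except with negligible probability.

We use the following \emph{cover inequality} \citep{FriedgutKahn,AGM}. If a set
of vectors $(x_1,\dots,x_d)$ has at most $n$ distinct projections on each
$S_j$, then it has at most $n^\rho$ elements.

A bound on the expected number of retained records gives a strict memory bound
as follows. Run $\lceil\log_2N\rceil$ independent replicas of the complete
estimator. Abandon a replica when it holds more than twice the bound on its
expectation. Report the first surviving replica, projected on the range of the
target. Given the data, each survives with probability at least $1/2$. So the
expected loss is at most doubled, plus $C/N$. A record takes $O(\log N)$ bits
and the hash functions of one copy take $O(\log^2N)$ bits.

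\begin{lemma}\label{l:weight}
Let $A_{i'}$, $i'\in G\cup\{i\}$, be independent Bernoulli$(p)$ variables with
$p\ge\eta$. Define
\[
\omega_i(G)=\min\Big\{\frac2\eta,\
\frac{1+|G\setminus\{i\}|}{1+\sum_{i'\in G\setminus\{i\}}A_{i'}}\Big\}.
\]
Then $\omega_i(G)$ is independent of $A_i$, and
\[
|\E\omega_i(G)-1/p|\le C\exp(-c|G|),\qquad
\E\{\omega_i(G)-1/p\}^2\le C/(1+|G|).
\]
\end{lemma}
\begin{proof}
Let $n=|G\setminus\{i\}|$ and let $Z$ be the sum in the denominator. Then
$\E\{(n+1)/(Z+1)\}=\{1-(1-p)^{n+1}\}/p$. Truncation changes the ratio by at
most $n+1$, and only when $Z<\eta n/2$, which has probability at most
$\exp(-\eta n/8)$. For the second bound, write
$\omega_i(G)=1/\max(\eta/2,\widehat p)$ with $\widehat p=(Z+1)/(n+1)$. This is
Lipschitz in $\widehat p$, and $\E(\widehat p-p)^2\le C/(n+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:universal}}
By minimality, each $l\in T(F)$ has a set $S_j$ with $S_j\cap T(F)=\{l\}$.
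These sets have private indices, so
\begin{equation}\label{e:hit}
|T(F)|\le\nu .
\end{equation}
In particular $2^{|y_i|}\le2^\nu N$.

The \emph{mass at $y$} of a set of records is $2^{|y|}/N$ times its size. Let
$\mu_{il}(y)$ be the mass of $C_{il}(y)$. If $L2^{|y|}\ge N$, then
\eqref{e:heavy} says exactly that $\mu_{il}(y)\ge1$. Otherwise, given the
hashes, its left side is binomial with mean $L\mu_{il}(y)$. By
\eqref{e:chernoff} we may assume that, for all $i,l,y$,
\begin{equation}\label{e:test}
\text{heavy}\ \Rightarrow\ \mu_{il}(y)\ge1/2,\qquad
\text{not heavy}\ \Rightarrow\ \mu_{il}(y)\le2 .
\end{equation}

\paragraph{Step 1: computability and mean.}
Run the level procedure for each retained record $i$. While $i\in\Sigma_y$, we
have $C_{il}(y)\subseteq\Sigma_y$, so all records counted in \eqref{e:heavy}
are retained. Once $i\notin\Sigma_y$, the record cannot contribute to
\eqref{e:est}. If $i\in\Sigma_{y_i}$, its whole $j$th stratum lies in
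$\Sigma_{y'}$, where $y'$ equals $y_i$ on $S_j$ and is zero elsewhere. Hence
the records that define $\widetilde g_{ij}$ are retained. Every record in the
sum \eqref{e:est} is itself retained, so $\widetilde\theta$ is a function of
the summary.

Agreement does not depend on the shifts. Thus $y_i$ and $\widetilde\Phi_i$,
which are defined for all records, are functions of the data, $\Gamma$ and $U$.
Given these, $i$ enters \eqref{e:est} with probability
$2^{-|y_i|}\min(1,2^{|y_i|}/N)$. Therefore
\begin{equation}\label{e:mean}
\E[\widetilde\theta\mid\Gamma,U]=\frac1N\sum_i\widetilde\Phi_i .
\end{equation}

\paragraph{Step 2: second moment.}
A run of the level procedure is determined by the round at which each index
enters $F$. So there are at most $(t+1)^{d+1}$ possible initial segments
$\tau=(y^0,\dots,y^u)$ of its sequence of level vectors. Fix one. Let $Z_\tau$
be the mass at $y^u$ of those $i\in\Sigma_{y^u}$ such that
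$\mu_{il}(y^v)\le2$ whenever $v<u$ and $y_l^{v+1}>y_l^v$.

Reveal the hash bits along $\tau$ one at a time, starting from all records,
which have mass one. Before round $v$, delete the records that violate the
condition for that round. This uses only bits already revealed. When a new bit
of $h_l$ is revealed, let $a_x$ be the current mass of the remaining records
with $X_l=x$. It was at most $2$ at the start of the round, so $a_x\le2^\nu$ by
\eqref{e:hit}. The new total mass is $\sum_x2a_x\one\{\text{the bit of $x$ is
zero}\}$. By pairwise independence, it has conditional mean $\sum_xa_x$ and
conditional variance $\sum_xa_x^2\le2^\nu\sum_xa_x$. Hence
\[
\E Z_\tau\le1,\qquad \E Z_\tau^2\le1+2^\nu|y^u|\le C\log N .
\]
Thus $Z=\sum_\tau Z_\tau$ satisfies $\E Z^2\le\log^CN$.

By \eqref{e:test}, a record of $\Sigma_{y^u}$ whose run begins with $\tau$ is
counted in $Z_\tau$. Given everything except $U'$, the coefficients in
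\eqref{e:est}, multiplied by their inclusion indicators, are independent and at
most $2^\nu$. Their means sum to at most $Z$. It follows that
$\E\widetilde\theta^2\le\log^CN$.

\paragraph{Step 3: few records finish in a small cell.}
Let $B\ge1$ and $\zeta=B^{-d-1}$. Call record $i$ \emph{$(j,y)$-bad} if all of
the following hold:
\begin{itemize}
\item $K_{ij}=1$;
\item in the run for $i$, the set $F$ first contains $S_j$ at level vector $y$;
\item the members of its $j$th stratum that agree with it at $y$ have mass less
than $\zeta$.
\end{itemize}
Badness does not depend on the shifts. So the expected fraction of $(j,y)$-bad
records equals the expected mass at $y$ of the $(j,y)$-bad records in
$\Sigma_y$.

Let $\mathcal H_l$ be the set of values $x$ such that, for some $y'$, the
records of $\Sigma_{y'}$ with $X_l=x$ have mass at least $1/2$ at $y'$. Each
$\Sigma_{y'}$ has expected mass one, so $\E|\mathcal H_l|\le2(t+1)^d$. By
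\eqref{e:test}, a bad record in $\Sigma_y$ has $X_{il}\in\mathcal H_l$ for all
$l\in S_j$.

If all $|\mathcal H_l|\le B$, these records lie in at most $B^d$ strata, each
of which meets $\Sigma_y$ in mass less than $\zeta$. In any case their mass is
at most $Z$. By the Markov and Cauchy--Schwarz inequalities, the expected
fraction of $(j,y)$-bad records is at most
\[
B^d\zeta+\{2d(t+1)^d\,\E Z^2/B\}^{1/2}.
\]
Take $B=(\varepsilon^{-1}\log N)^{C_1}$ with $C_1$ large. The sum of these
bounds over $j$ and $y$ is then at most $\varepsilon$.

\paragraph{Step 4: the other strata are well sampled.}
At most a fraction $r\varepsilon$ of the records belong to a stratum of sample
frequency below $\varepsilon/k$. Consider any other record $i$ that is not bad,
and any $j$ with $K_{ij}=1$. Let $p$ be the frequency of its $j$th stratum.
Suppose that $F$ first contains $S_j$ after $u$ rounds of increments, at level
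vector $y$. Each of those rounds increased a coordinate in $S_j$, so
$y(S_j)\ge u$. Also $|y|\le\nu u$ by \eqref{e:hit}. As $i$ is not bad,
$2^{\nu u}p\ge\zeta$. Therefore
\[
p\,2^{y_i(S_j)}\ge p\,2^u\ge\zeta^{1/\nu}p^{1-1/\nu}
\ge\zeta\varepsilon\,k^{-(1-1/\nu)} .
\]
Choose $M=\lceil k^{1-1/\nu}L/(\zeta\varepsilon^3)\rceil$. Then
$\widetilde g_{ij}$ uses either the whole stratum, or a Bernoulli sample from
it at a rate whose expected sample size is at least $L/\varepsilon^2$. Apply
Bernstein's inequality to every stratum and each of the $O(\log N)$ possible
rates with this property. Outside a negligible event, all the resulting means
are within $C\varepsilon$ of the stratum means.

Since $\Phi$ is bounded and Lipschitz,
$\E|N^{-1}\sum_i\widetilde\Phi_i-\widehat\theta|\le C\varepsilon$. By
\eqref{e:mean} and Step~2, the average of $\varepsilon^{-2}\log^CN$ independent
copies has expected absolute error at most $C\varepsilon$. The memory bound
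follows from Section~\ref{ss:prelim}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{t:root} and of
Proposition~\ref{p:iid}}
Let $P\in\cP$. Take disjoint folds $0,\dots,r$, chosen independently of the
data. Folds $1,\dots,r$ have size $n=\lfloor N/(r+1)\rfloor$, and fold $0$ has
size $n_0\le n$. Let $\omega_j(s)$ be the weight of Lemma~\ref{l:weight},
computed from the values of $A_j$ in all $n_{js}$ records of fold $j$ in
stratum $s$. The estimator is the mean of $Y\prod_jA_j\omega_j(X_{S_j})$ over
fold $0$. Given the weights, its variance is at most $C/n_0$.

In its conditional mean, replace $\omega_j$ by $1/e_j$ for one $j$ at a time.
The end result is $\psi$. The $j$th change is
\[
\sum_sc_s\{\omega_j(s)-1/e_j(s)\},\qquad 0\le c_s\le Cp_s,
\]
where $p_s$ is the probability of the stratum and the $c_s$ are independent of
fold $j$. Given the other folds and the counts $n_{js}$, the summands are
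independent and Lemma~\ref{l:weight} applies. We have
$\E(1+n_{js})^{-1}\le1/(np_s)$ and $np_s\ge c\log^3N$. So the second moment of
the change is at most $C\sum_sp_s/n+C/N\le C/N$. The risk is therefore at most
$C(1/n_0+1/N)$.

For arbitrary order, take $n_0=n$ and assign folds by sequential sampling
without replacement. Store two counts for each stratum. For fold $0$, store the
number of records with $Y=A_1=\dots=A_r=1$ at each value of $X$ where there is
one. These values have at most $k$ projections on each $S_j$. By the cover
inequality there are at most $\min(N,k^\rho)$ of them. This proves the upper
bound in Theorem~\ref{t:root}.

For an i.i.d.\ stream, use consecutive folds. If fold $0$ comes last and
$n_0=n$, the stratum counts and a running sum suffice. Rounding the summands to
multiples of $1/N$ gives $O(k\log N)$ bits. If fold $0$ comes first, store its
records and count only their strata, which takes $O(n_0\log N)$ bits. The bound
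is trivial for $m\le C\log N$. This proves Proposition~\ref{p:iid}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{t:rate}}
Let $P\in\cP^{\rm c}$ and fix a partition into $w$ chains. Use the summary
\eqref{e:retain} with keys $T_j=S_j$ and $1\le M\le N$. Let $t$ be the least
nonnegative integer with $M2^t\ge4kL$, and put
\[
V=1/M+2^{wt}/N .
\]

\paragraph{The estimator.}
Each record starts with weight $W_i=1/N$ and level vector $y_i=0$. For
$j=1,\dots,r$, apply the following steps to every record of positive weight.
Such a record has $K_{ij}=1$ and $i\in\Sigma_{y_i}$.
\begin{enumerate}
\item Let $D$ be the part of its $j$th stratum that lies in $\Sigma_{y_i}$, and
let $G(u)=\{i'\in D:U_{i'}\le M2^{|y_i|+u}\}$. Let $u^*$ be $t$ minus the sum
of its levels at earlier members of the chain of $j$. If $|G(u)|\ge L$ for some
$0\le u\le u^*$, take the least such $u$ and put $G=G(u)$. Otherwise take
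$u=u^*$, and let $G$ be the \emph{fallback group} of all members of the stratum
with $U\le M2^t$. Set $y_{ij}=u$.
\item Multiply $W_i$ by $2^u\one\{i\in\Sigma_{y_i}\}$.
\item Multiply $W_i$ by $A_{ij}\omega_i(G)$, where $\omega_i(G)$ is computed
from the $j$th treatments.
\end{enumerate}
The levels in each chain sum to at most $t$, so $|y_i|\le wt$. With
$\pi_i=\min(1,M2^{|y_i|}/N)$, the output is
\[
\sum_iW_iY_i\,\one\{U_i'\le M2^{|y_i|}\}/\pi_i .
\]

This is a function of the summary. For a retained record, try $u=0,1,\dots$ in
turn. While the first $u$ bits of $h_j(X_{i,S_j})$ are zero, all of $G(u)$ is
retained. If a nonzero bit appears before the search ends, the weight is zero.
Finally, the members of a stratum share the keys of all earlier sets in its
chain. In the fallback case the levels of that chain sum to $t$, so the fallback
group of a surviving record is retained.

\paragraph{A good event.}
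Group the records processed at stage $j$ into \emph{classes} with the same
stratum and the same level vector $y$ after step~1. The sets $D$ and $G$ are
constant on a class. Apply \eqref{e:chernoff} to the priorities, for all strata
and all level vectors. Outside a negligible event, every class satisfies
\begin{equation}\label{e:class}
2^{|y|-y_j+u}|D|/N\le2V\max\{|G(u)|,L\},\qquad0\le u\le y_j .
\end{equation}
The size of a fallback group is binomial with mean at least
$\min(N,M2^t)/k\ge4L$. So we may also assume that every such group has at
least $L$ members.

\paragraph{The error.}
Reveal the priorities $U$ first. Then reveal the variables of all records in
temporal order, with $h_j$ just before $A_j$. Reveal $U'$ last. The choices in
step~1 are determined before $h_j$ is revealed.

For a record whose treatments so far equal one, let $Q_i$ be the conditional
mean, given its past, of $Y$ times the product of the remaining factors
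$A_j/e_j$. By Assumption~\ref{a:ps}, $Q_i\in[0,1]$, and $Q_i$ does not change
when a treatment is revealed to be one. The process $\sum_iW_iQ_i$ starts at
$\psi$ and ends at $\sum_iW_iY_i$. At all times $W_i\le CV$, and the total
weight $\Omega=\sum_iW_i$ has mean at most $(2/\eta)^r$. We bound the second
moment of each increment.

\emph{Covariates and outcome.} The contributions of the records are
conditionally independent and centered. The conditional second moment is at
most $\sum_iW_i^2\le CV\Omega$.

\emph{Hashing.} Fix $y$ with $y_j\ge1$, since other classes do not change. A
class with this level vector has $|G(y_j-1)|<L$. Its weight $a$ before step~2
is at most $C2^{|y|-y_j}|D|/N$, so \eqref{e:class} gives $2^{y_j}a\le CVL$.
Different strata have pairwise independent hashes. The classes with this $y$
thus contribute a centered increment whose conditional variance is at most
$\sum2^{y_j}a^2\le CVL\Omega$.

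\emph{Treatments.} The weight $a$ of a class after step~2 is at most
$C2^{|y|}|D|/N$. By \eqref{e:class}, $a\le CV|G|$ for both choices of $G$. The
increment of the class is
\[
\sum_iW_iQ_i(A_{ij}/e_j-1)+\sum_iW_iQ_iA_{ij}\{\omega_i(G)-1/e_j\}.
\]
By Assumption~\ref{a:ps}, the treatments in a stratum are conditionally i.i.d.
Lemma~\ref{l:weight} and Minkowski's inequality bound the conditional second
moment by $C(\sum_iW_i^2+a^2/|G|)\le CVa$. The conditional mean is at most
$Ca\exp(-cL)$ in absolute value. For fixed $y$, different classes use different
strata and are conditionally independent. Their sum has second moment at most
$CV$.

\emph{Final sampling.} The increment is centered, with conditional variance at
most $\sum_iW_i^2/\pi_i$. Since $W_i\le C2^{|y_i|}/N$, this is at most
$CV\Omega$.

There are boundedly many stages and at most $(t+1)^r$ level vectors.
Minkowski's inequality gives risk at most $V\log^CN$. Moreover
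$2^t\le\max(1,8kL/M)$. Take $M=\min(N,\lfloor m/\log^{C_2}N\rfloor)$, with
$C_2$ large enough to meet the memory bound. This proves the claim when
$M\ge1$. If $M=0$, a constant estimator suffices. \qed

\subsection{Two tools for the lower bounds}
Let $\cX$ be a finite set of covariate vectors. Let $\sigma_j(s)$ be
independent uniform signs, and put $\chi_x=\prod_j\sigma_j(x_{S_j})$. The
$\chi_x$ are orthonormal, because the sets $S_j$ cover $[d]$.

\begin{lemma}\label{l:level}
If $\Xi$ takes at most $2^m$ values and has any joint law with $\sigma$, then
\[
\E\sum_{x\in\cX}(\E[\chi_x\mid\Xi])^2\le2(\pi/2)^{2r}m^\rho .
\]
\end{lemma}
\begin{proof}
We first prove a moment bound by the counting method of \citet{Rudin}; see
also \citet{BleiJanson}. Let $f(\sigma)=\sum_xc_x\chi_x$ with $\sum_xc_x^2=1$.
Let $\phi_j(s)$ be independent and uniform on the unit circle, and realize
$\sigma_j(s)$ as the sign of the real part of $\phi_j(s)$. Then
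$f(\sigma)=(\pi/2)^r\E[f(\phi)\mid\sigma]$.

Expand $f(\phi)^m$ as a sum over tuples $(x^1,\dots,x^m)$. Distinct monomials
in $\phi$ are orthonormal. A monomial determines, for each $j$, the multiset of
the $m$ projections on $S_j$. By the cover inequality it arises from at most
$m^{\rho m}$ tuples. Cauchy--Schwarz gives $\E|f(\phi)|^{2m}\le m^{\rho m}$,
and Jensen's inequality gives
$\E f(\sigma)^{2m}\le(\pi/2)^{2rm}m^{\rho m}$.

For each value $v$ of $\Xi$, choose such a function $f_v$ with coefficients
proportional to $\E[\chi_x\mid\Xi=v]$, or arbitrarily if these all vanish. The
quantity to be bounded is
\[
\E(\E[f_\Xi\mid\Xi])^2\le\E f_\Xi^2
\le\Big(\sum_v\E f_v^{2m}\Big)^{1/m}\le2(\pi/2)^{2r}m^\rho .\qedhere
\]
\end{proof}

Next, suppose that a prior includes a uniform sign $\vartheta$, and that under
it $\psi$ lies in a fixed interval of half-length $\lambda$. Let $\Xi$ be the
final state of an estimator $\widetilde\psi$. We may project $\widetilde\psi$
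on the interval. Pinsker's inequality gives
$|\E\vartheta\widetilde\psi|\le\lambda\,\E|\E[\vartheta\mid\Xi]|
\le\lambda\{2I(\vartheta;\Xi)\}^{1/2}$, where $I$ is mutual information. Hence
\begin{equation}\label{e:testing}
\{\E(\widetilde\psi-\psi)^2\}^{1/2}
\ge|\E\vartheta\psi|-\lambda\{2I(\vartheta;\Xi)\}^{1/2}.
\end{equation}

\subsection{Proof of the lower bounds in Theorems~\ref{t:root}
and~\ref{t:rate}}
\paragraph{The populations.}
By linear programming duality, there are $a_l\ge0$ with $\sum_la_l=\rho$ and
$\sum_{l\in S_j}a_l\le1$ for all $j$. For $1\le\kappa\le4^{-r}k$, let
\[
\cX=\prod_{l=1}^d\{1,\dots,\lfloor\kappa^{a_l}\rfloor\}.
\]
Then $2^{-d}\kappa^\rho\le|\cX|\le\kappa^\rho$, and $\cX$ has at most $\kappa$
projections on each $S_j$. In all the laws below, $X$ is uniform on $\cX$.

Fix a small $\gamma>0$ and put $e_j(s)=1/[2\{1+\gamma\sigma_j(s)\}]$. Let
$q_\sigma(a\mid x)$ be the law of independent Bernoulli$(e_j(x_{S_j}))$
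treatments. For $z:\cX\to[-1,1]$, define
\begin{align*}
P_\sigma(a,y\mid x)&=q_\sigma(a\mid x)-2^{-r-1},\\
P^z(a,y\mid x)&=2^{-r-1}\big[1+2\gamma z(x)(2y-1)\one\{a=(1,\dots,1)\}\big].
\end{align*}
Both are probability laws, within a factor $1\pm O(\gamma)$ of the uniform law.

The population is $P=(P_\sigma+P^z)/2$. Under $P$, the treatments given $X$
have law $q_\sigma$, so Assumption~\ref{a:ps} holds. For small $\gamma$, all
propensities exceed $1/4$ and each stratum has probability at least
$4^{-r}/\kappa\ge1/k$. Thus $P\in\cP^{\rm c}$, and
\begin{equation}\label{e:psi}
\psi=\frac12+\frac{\gamma}{2|\cX|}\sum_{x\in\cX}z(x)
\prod_{j=1}^r\{1+\gamma\sigma_j(x_{S_j})\}.
\end{equation}

Choose $\gamma$ so small that the density ratio $P_\sigma/(P_\sigma+P^z)$ lies
in $[1/2-\delta,1/2+\delta]$. Use this ratio, or its complement, as the
probability of being early. The number of early records is binomial$(N,1/2)$
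whatever $\sigma$ and $z$ are, and we condition on it. One period is then an
i.i.d.\ sample from $P_\sigma$, and the other is an independent i.i.d.\ sample
from $P^z$. Either can be placed first.

\paragraph{The term $1/m$.}
Take $\kappa=(2^{d+2}m)^{1/\rho}$, which is allowed when $m\le ck^\rho$. Then
$4m\le|\cX|\le2^{d+2}m$. Let the $z(x)$ be independent uniform signs,
independent of $\sigma$, and place $P^z$ first. Let $\Xi$ be the state between
the periods, and put $\widehat z(x)=\E[z(x)\mid\Xi]$. Pinsker's inequality and
independence give
\[
\sum_x\E\widehat z(x)^2\le2\sum_xI(z(x);\Xi)\le2I(z;\Xi)\le2m .
\]
The signs $\sigma$ are independent of $(z,\Xi)$. Given $(\Xi,\sigma)$, the
output is independent of $z$. So the Bayes risk is at least
$\E(\psi-\E[\psi\mid\Xi,\sigma])^2$. Keeping only the terms of degree $r$ in
$\sigma$ in \eqref{e:psi}, orthogonality bounds this below by
\[
\frac{\gamma^{2r+2}}{4|\cX|^2}\sum_x\E\{z(x)-\widehat z(x)\}^2
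\ge\frac{\gamma^{2r+2}(|\cX|-2m)}{4|\cX|^2}\ge\frac cm .
\]
This completes the proof of Theorem~\ref{t:root}.

\paragraph{The remaining terms.}
Take $\kappa=4^{-r}k$ and $z(x)=\vartheta b\chi_x$, where $0<b\le1$ and
$\vartheta$ is a uniform sign independent of $\sigma$. Place $P_\sigma$ first.
By \eqref{e:psi},
\[
\E\vartheta\psi=\gamma^{r+1}b/2,\qquad|\psi-1/2|\le2^rb .
\]
The state after the first period is independent of $\vartheta$.

Let $\Xi$ be the state just before a record $O$ of the second period. Reading
$O$ increases the information in the state about $\vartheta$ by at most
$I(\vartheta;O\mid\Xi)$. Given $(\vartheta,\Xi)$, the law of $O$ is $P^{z'}$
with $z'(x)=\vartheta b\,\E[\chi_x\mid\vartheta,\Xi]$. The information
increment is at most the mean Kullback--Leibler divergence of this law from the
uniform law, and hence at most the mean chi-squared divergence. Applying
Lemma~\ref{l:level} conditionally on $\vartheta$, we get
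\[
I(\vartheta;O\mid\Xi)\le\frac{Cb^2}{|\cX|}\,
\E\sum_x(\E[\chi_x\mid\vartheta,\Xi])^2\le Cb^2\min\{1,(m/k)^\rho\}.
\]
There are at most $N$ such records. Choose
$b^2=\min[1,\,c_1N^{-1}\max\{1,(k/m)^\rho\}]$ with $c_1$ small. Then
\eqref{e:testing} gives risk at least $cb^2$. Together with the bound $c/m$,
this proves the lower bound in Theorem~\ref{t:rate}. \qed

\subsection{Proof of Theorem~\ref{t:cons}}
\paragraph{Upper bound.}
Let $\widehat\psi$ be the estimator of Example~\ref{ex:iptw}. Given its count
$n_{js}\ge1$, a stratum has an empirical propensity with mean absolute error at
most $n_{js}^{-1/2}$. Hence, for $P\in\cP$,
\[
\E|\widehat\psi-\psi|\le\frac C{\sqrt N}+\frac CN\sum_{j,s}\E\sqrt{n_{js}}
\le C\sqrt{k/N}.
\]
Apply Theorem~\ref{t:universal} with $\varepsilon=1/\log N$, and project the
result on $[0,\eta^{-r}]$. The squared error is then at most a constant times
the absolute error.

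\paragraph{Lower bound.}
The claim is vacuous for $\nu=1$ once $c<1$. So let $\nu\ge2$; the condition
$1\le m\le ck^{1-1/\nu}$ lets us assume that $k$ is large. Choose
$J\subseteq[r]$ of size $\nu$, with private indices $l(j)\in S_j$ for $j\in J$.
Put $\kappa=\lfloor4^{-r}k/(2\nu+1)\rfloor$.

Draw independent uniform signs $\vartheta$ and $\sigma_j(v)$, for $j\in J$ and
$v\in[2\kappa]$. Independently, for each $j\in J$, sample
$x_j^1,\dots,x_j^\kappa$ from $[2\kappa]$ without replacement. Let
\[
z_u=\vartheta\prod_{j\in J}\sigma_j(x_j^u),\qquad u\in[\kappa].
\]
The population is an equal mixture of $(2\nu+1)\kappa$ types. Unless stated
otherwise, covariates are zero and treatments are independent fair coins.
\begin{itemize}
\item Type $(j,v)$ has $X_{l(j)}=v$, $Y=0$ and
$\PP(A_j=1)=1/2+\sigma_j(v)/4$.
\item Type $u$ has $X_{l(j)}=x_j^u$ for all $j\in J$, and $Y=(1+z_u)/2$.
\end{itemize}
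All propensities are at least $1/4$. Every nonempty stratum has probability at
least $4^{-r}/\{(2\nu+1)\kappa\}\ge1/k$. So the population is in $\cP$.

For $j\notin J$ we have $e_j=1/2$. For $j\in J$, the set $S_j$ contains no
other chosen private index. The stratum with $X_{l(j)}=x_j^u$ is therefore an
equal mixture of the types $(j,x_j^u)$ and $u$, and its propensity is
$1/2+\sigma_j(x_j^u)/8$. Hence
\[
\psi=\frac1{(2\nu+1)\kappa}\sum_{u=1}^\kappa\frac{1+z_u}2
\prod_{j\in J}\frac1{1+\sigma_j(x_j^u)/4},\qquad
\E\vartheta\psi=\frac{(-4/15)^\nu}{2(2\nu+1)} .
\]

Present the types $(j,v)$ first, followed by the types $u=1,\dots,\kappa$ in
order. For a given population, the type is a function of the covariates.
Condition on the type counts, whose law does not depend on the parameters. Let
$\Xi_u$ be the state after type $u$, and $\Xi_0$ the state before type $1$. Put
$I_u=I(\vartheta;\Xi_u,x^1,\dots,x^u)$, so that $I_0=0$.

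The records of type $u$ depend on the parameters only through $(x^u,z_u)$.
Given $x^1,\dots,x^{u-1}$, the vector $x^u$ is independent of
$(\vartheta,\sigma,\Xi_{u-1})$ and takes each value with probability at most
$\kappa^{-\nu}$. Comparing the conditional law of $z_u$ with a uniform sign,
\begin{align*}
I_u-I_{u-1}&\le I(\vartheta;z_u\mid\Xi_{u-1},x^1,\dots,x^u)\\
&\le\kappa^{-\nu}\,\E\sum_{x\in[2\kappa]^J}
\Big(\E\Big[\prod_{j\in J}\sigma_j(x_j)\,\Big|\,
\vartheta,\Xi_{u-1},x^1,\dots,x^{u-1}\Big]\Big)^2
\le C(m/\kappa)^\nu .
\end{align*}
The last step is Lemma~\ref{l:level} for $\nu$ disjoint singletons. It is
applied conditionally on $(\vartheta,x^1,\dots,x^{u-1})$, which is independent
of $\sigma$. Summing over $u$ gives
$I(\vartheta;\Xi_\kappa)\le Cm^\nu\kappa^{1-\nu}$. If $m\le ck^{1-1/\nu}$ with
$c$ small, then \eqref{e:testing} bounds the risk below by a positive constant.
\qed

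\end{document}
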